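\documentclass[12pt]{article}
\usepackage{fullpage,setspace,natbib,booktabs}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\WW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{How Large Can a Sketch Be and Still Remove Heteroskedasticity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares estimates computed from a random projection of $n$ observations onto $m=o(n)$ rows are known to have the homoskedastic asymptotic variance. This paper asks how large $m$ can be if \emph{every} statistic is to behave as under homoskedasticity, when the user knows the sketching matrix. We consider the total variation distance between the sketch and the same sketch of a homoskedastic normal sample, and we find the limit of its infimum over all matrices of rank $m$. If $m/n^{3/4}\to c$, the limit is $2\Phi(c^2\norm{\kappa_4}/(4\sqrt6))-1$, where $\kappa_4$ is the standardized fourth cumulant tensor of an observation. Hence no data-independent linear sketch removes heteroskedasticity beyond $n^{3/4}$ rows. The limit is attained by a sketch built from Alon's triangle-free Cayley graphs, whereas countsketch, Gaussian and Hadamard projections of skewed data already fail at $n^{2/3}$ rows. The results follow from a log-normal limit for the likelihood ratio of a general sketch. They assume a continuous component and eight moments, and with only four moments the exponent falls from $3/4$ to $1/2$. They also apply to instrumental variables estimation, uniformly in the strength of the instruments.
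\end{abstract}

\onehalfspacing

\section{Introduction}

A regression with $n$ observations can be made cheaper by premultiplying the data by a matrix $\Pi$ with $m\ll n$ rows. The algorithmic theory of such sketches goes back to \citet{sarlos} and is surveyed in \citet{woodruff}. On the statistical side, \citet{aar} show that the sketched data are asymptotically normal when $m$ is fixed, and \citet{wzd} obtain the distribution of the sketched estimator for many schemes when $m$ grows. \citet{LN} find that random projections give the least squares and two-stage least squares estimators their homoskedastic variance whenever $m\to\infty$ and $m/n\to0$, whatever the form of heteroskedasticity. Their result concerns two particular estimators. The strongest possible extension would say that the whole sketch is close in total variation to a sketch of homoskedastic normal data, so that every textbook procedure could be applied to it. This is a central limit theorem in a growing dimension $m$. For possibly dependent data, \citet{meckes} and \citet{reeves} obtain normal approximations given $\Pi$ when $m$ is of order $\log n/\log\log n$. For independent data with a spectral gap, the entropy bound of \citet[Theorem 3]{BG} applies to any matrix, but it is at best of order $m^2/n$ and so requires $m=o(n^{1/2})$. Sharp rates for equally weighted sums, as in \citet{BCG} and \citet{maitre}, can be applied row by row if the rows of $\Pi$ use disjoint sets of observations. These results leave open how large $m$ can be, and which $\Pi$ is best.

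In this paper we answer both questions for a user who knows $\Pi$, as is the case when the sketch is made to save computation or when its seed is published. The extension holds for a suitable $\Pi$ if and only if $m=o(n^{3/4})$. At the critical size we find the exact limit of the smallest distance that any matrix can achieve, and we construct a matrix that achieves it. The random projections in common use are not optimal, since on skewed data they stop at $n^{2/3}$. The main tool is an expansion of the likelihood ratio in which $\Pi$ affects the limit through only two numbers, the sums of the third and of the fourth powers of the entries of the projection onto its row space.

Estimating cumulants from projected data is not a new idea. \citet{anscombe} and \citet{MP} estimate skewness and kurtosis from least squares residuals, using such power sums as normalizers. \citet{FSWW} estimate the moments of a prior from a sublinear number of noisy linear measurements. Our test statistics are of this classical kind. What is new, to our knowledge, is that they exhaust the information in the sketch at the critical size, together with the exact optimum over $\Pi$ that follows. Third and fourth cumulants enter our expansion through an exponential, as they do in the formula of \citet{BH} for the number of contingency tables. The sources of our techniques are credited where they are used.

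We use the following notation. For a vector or tensor $T$, $\norm{T}$ is the square root of the sum of its squared entries. For a tensor of order $r$ we write $T[\theta]=\langle T,\theta^{\otimes r}\rangle$. The spectral norm of a matrix is $\norm{\cdot}_2$, and $\norm{f}_1=\int|f|$. The $k$-th coordinate vector is $\iota_k$, and $\Phi$ is the standard normal distribution function. Total variation distance is the largest difference between the probabilities that two laws assign to an event. The Hermite polynomials $h_r(x;v)$ are defined by $\exp(zx-vz^2/2)=\sum_r h_r(x;v)z^r/r!$, so that $h_4(x;v)=x^4-6vx^2+3v^2$. Constants $C$ and $C_r$ may depend on the law of one observation, but never on $n$ or $\Pi$.

\section{Sketched Data with Heteroskedastic Errors}\label{sec:main}

Consider the regression
\[
y_i=\alpha_0+x_i^T\beta_0+e_i,\qquad \E(e_i)=0,\quad \E(x_ie_i)=0,\qquad i=1,\dots,n.
\]
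Let $\dot x_i=x_i-\E(x_i)$ and $\Sigma_x=\E(\dot x_i\dot x_i^T)$. The robust variance of \citet{white} for the slopes and its homoskedastic counterpart are
\[
V_1=\Sigma_x^{-1}\E(e_i^2\dot x_i\dot x_i^T)\Sigma_x^{-1},\qquad V_0=\E(e_i^2)\Sigma_x^{-1}.
\]
Their difference is a matrix of fourth cumulants:
\begin{equation}\label{eq:V}
V_1-V_0=\Sigma_x^{-1}\cum(e_i,e_i,x_i,x_i^T)\,\Sigma_x^{-1}.
\end{equation}
Let $D$ be the $n\times d$ data matrix with rows $w_i^T=(x_i^T,y_i)$. The sketch is $\Pi D$, and its size $m$ is the rank of $\Pi$.

\begin{assumption}\label{as}
\begin{itemize}
\item[(i)] The $w_i$ are i.i.d.\ with a law $F$ that does not depend on $n$ and has mean $\mu$ and nonsingular covariance matrix $\Sigma$.
\item[(ii)] $\E\norm{w_i}^8<\infty$.
\item[(iii)] $F$ is bounded below by a positive multiple of Lebesgue measure on some ball.
\item[(iv)] The matrix $\Pi$ is independent of $D$ and is known to the user.
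\end{itemize}
\end{assumption}

Part (iii) holds if $F$ has a density that is continuous and positive at one point. Some condition of this kind is unavoidable, because a known linear image of discrete data is discrete. Part (ii) is relaxed in Section~\ref{sec:moments}. In view of (iv), we condition on $\Pi$ throughout.

Let $u_i=\Sigma^{-1/2}(w_i-\mu)$, and let $\kappa_3$ and $\kappa_4$ be its third and fourth cumulant tensors. By \eqref{eq:V}, $\kappa_4\ne0$ whenever $V_1\ne V_0$. Likewise, $\kappa_3\neq0$ whenever $e_i^2$ is correlated with $x_i$ or one of the variables is skewed.

The benchmark is a matrix $D^0$ with i.i.d.\ $N(\mu,\Sigma)$ rows. It obeys the same regression, with normal errors that are independent of the regressors. Define
\[
\Delta(\Pi):=d_{TV}(\Pi D,\Pi D^0),\qquad
\Delta^*(m,n):=\inf\{\Delta(\Pi):\operatorname{rank}(\Pi)=m\}.
\]
Thus $\Delta(\Pi)$ is the largest amount by which a rejection probability or a coverage probability computed under the benchmark can be wrong.

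We compare the optimum with three random projections with $m$ rows. Countsketch (CS) has independent columns, each with one random sign in a uniformly chosen row. Gaussian projection (GP) has i.i.d.\ centered normal entries. The subsampled randomized Hadamard transform (SRHT), for $n$ a power of two, draws rows of the Walsh--Hadamard matrix uniformly with replacement and multiplies the columns by independent random signs.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $c\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\kappa_4\ne0$ and $m/n^{3/4}\to c$, then
\[
\Delta^*(m,n)\to 2\Phi\Big(\frac{c^2\norm{\kappa_4}}{4\sqrt6}\Big)-1 .
\]
\item[(ii)] If $\kappa_3\ne0$, $m\to\infty$, $m\log n/n\to0$ and $m/n^{2/3}\to c$, then
\[
\Delta(\Pi)\to_p 2\Phi(c^{3/2}\sigma/2)-1,
\]
where $\sigma^2=\norm{\kappa_3}^2/6$ under GP and SRHT, and $\sigma^2=\norm{\kappa_3}^2/6+\norm{\kappa_4}^2/24$ under CS.
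\end{itemize}
\end{theorem}

There is no conflict with \citet{LN}. When $n^{3/4}\ll m\ll n$, their $t$ statistic is still asymptotically standard normal. However, the sketch from which it is computed can be told apart from the benchmark with probability tending to one, however $\Pi$ is designed.

Proofs are in the Appendix, and we only describe here where the exponents come from. Let $P$ be the $n\times n$ orthogonal projection onto the row space of $\Pi$, and put
\[
N_r:=\sum_{i,j=1}^nP_{ij}^r,\qquad \ell:=\max_iP_{ii}.
\]
A user who knows $\Pi$ can map the sketch back to the $n\times d$ matrix $PD$. After standardization, its $i$-th row is $\bar u_i=\sum_jP_{ij}u_j$, whose $r$-th cumulant is $\kappa_r\sum_jP_{ij}^r$. Summing a Hermite polynomial of degree $r$ over these rows gives a statistic with mean $N_r\kappa_r$ and variance of order $N_r$. The sketch is therefore worth $N_r$ observations on $\kappa_r$. Since $\tr P=m$, Jensen's inequality gives
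\begin{equation}\label{eq:N4}
m^4/n^3\le\sum_iP_{ii}^4\le N_4\le N_2=m .
\end{equation}
The terms of $N_3$ have both signs and can be made to cancel. Those of $N_4$ cannot, and this is the source of the barrier at $n^{3/4}$. The harder part is to show that no other statistic does better, which is the subject of the next section.

\section{The Total Variation Sketching Error}\label{sec:general}

Let $\varphi_d$ be the standard normal density on $\R^d$, and let $H_r=(-1)^r\nabla^r\varphi_d/\varphi_d$. Define
\[
L_n:=\sum_{r=3}^4\frac1{r!}\sum_{i:\,P_{ii}>0}P_{ii}^{r/2}\big\langle\kappa_r,H_r(P_{ii}^{-1/2}\bar u_i)\big\rangle,
\qquad
\lambda_n^2:=\frac{N_3\norm{\kappa_3}^2}{6}+\frac{N_4\norm{\kappa_4}^2}{24}.
\]
Here $N_3\geq0$, by \eqref{eq:T} below. Let $\Lambda_n$ be the density of the absolutely continuous part of the law of $\Pi D$ with respect to the law of $\Pi D^0$. Both $L_n$ and $\Lambda_n$ are functions of the sketch.

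\begin{theorem}\label{thm:general}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[(i)] For every $n$ and every $\Pi$,
\[
1-C\lambda_n^{-2}\le\Delta(\Pi)\le C\big(\norm{\kappa_3}N_3^{1/2}+N_4^{1/2}\big).
\]
\item[(ii)] Suppose that $\ell\to0$, $N_4=O(1)$ and $\lambda_n\to\lambda<\infty$. Then, under the benchmark,
\[
\log\Lambda_n=L_n-\lambda^2/2+o_p(1),\qquad L_n\to_dN(0,\lambda^2).
\]
Consequently $\Delta(\Pi)\to2\Phi(\lambda/2)-1$.
\item[(iii)] If $\kappa_4\ne0$, then for any sequence of matrices, $\Delta(\Pi)\to0$ if and only if $\lambda_n\to0$.
\end{itemize}
\end{theorem}

Part (ii) is not a perturbation result, since the likelihood ratio does not tend to one. By the Neyman--Pearson lemma, when $\lambda>0$ the test that rejects for large $L_n$ is asymptotically most powerful against $F$. Replacing the observations by normal ones in turn and adding up the errors would give a fourth-order term $\sum_iP_{ii}^2\ge m^2/n$. Our proof adds the tensors before taking their norm, which gives $N_4^{1/2}$ instead and also preserves any cancellation in $N_3$.

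\subsection{Random Sampling and Random Projection}

If $\Pi$ samples $m$ distinct observations, $P$ is diagonal and $N_3=N_4=m$. Sampling therefore attains the upper end of \eqref{eq:N4}. The random projections are treated in Lemma~\ref{lem:schemes}, and Table~\ref{tab:N} collects the results. For GP and SRHT, $N_4$ is essentially at the lower end of \eqref{eq:N4}. But random signs cancel only the off-diagonal part of $N_3$, and they leave $\sum_iP_{ii}^3\approx m^3/n^2$. This explains Theorem~\ref{thm:main}(ii).

\begin{table}[ht]
\caption{Leading terms of $N_3$ and $N_4$ when $n^{2/3}\le m\ll n/\log n$. The last row is for $m$ of order $n^{3/4}$.}
\label{tab:N}
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $N_3$ & $N_4$\\
\midrule
Sampling & $m$ & $m$\\
CS & $m^3/n^2$ & $m^3/n^2$\\
GP, SRHT & $m^3/n^2$ & $m^4/n^3$\\
Differences of pairs, followed by GP & $0$ & $2m^4/n^3$\\
Triangle-free sketch & $0$ & $m^4/n^3$\\
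\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{An Optimal Sketch}\label{sec:optimal}

Each $N_r$ is multiplicative under Kronecker products of sketching matrices. It is therefore enough to cancel $N_3$ in one small factor. The simplest choice is the $1\times2$ matrix $(1,-1)$, which amounts to differencing the observations in pairs before projecting them. This reaches the exponent $3/4$, but it doubles $N_4$.

To attain the constant, the negative entries of $P$ must cancel the cubes of the diagonal while adding almost nothing to the fourth powers. Take the rows of a Walsh--Hadamard matrix that are indexed by a set $\mathcal S$ of binary vectors. Then $N_3$ is proportional to the number of triangles in the Cayley graph generated by $\mathcal S$, and $N_4$ is proportional to the sum of the fourth powers of its eigenvalues. We thus need a triangle-free Cayley graph whose nontrivial eigenvalues are small, and \citet{alon} constructed one for a problem in Ramsey theory. The \emph{triangle-free sketch} is the Kronecker product of the resulting matrix with a Gaussian projection. Lemma~\ref{lem:construction} shows that it has $N_3=0$ and $N_4=(1+o(1))m^4/n^3$. It does not depend on $F$, so one sequence of matrices is optimal for all the laws in Theorem~\ref{thm:main}(i).

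\subsection{Fewer Moments}\label{sec:moments}

\citet{LN} assume only four moments. With heavier tails, a single large error can show through the sketch before the cumulants do.

\begin{theorem}\label{thm:moments}
Let $4\le s<8$, and replace Assumption~\ref{as}(ii) by $\E\norm{w_i}^s<\infty$.
\begin{itemize}
\item[(i)] If $m=O(n^{1-2/s})$, then $\Delta^*(m,n)\to0$.
\item[(ii)] For every $\gamma\in(1-2/s,1)$, there is a law satisfying these assumptions, with $V_1\ne V_0$, for which $\Delta^*(m,n)\to1$ whenever $m\ge n^\gamma$.
\end{itemize}
\end{theorem}

The best exponent that $s\geq4$ moments can guarantee is therefore $\min\{3/4,\,1-2/s\}$. In particular, the number eight in Assumption~\ref{as} cannot be lowered.

\section{Two-Stage Least Squares}

Now let $x_i$ be endogenous and let $z_i$ collect the exogenous variables, so that
\[
x_i=\alpha_1+\Gamma^Tz_i+\eta_i,\qquad y_i=\alpha_0+x_i^T\beta_0+z_i^T\gamma_0+e_i .
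\]
The errors $(\eta_i,e_i)$ have mean zero and are uncorrelated with $z_i$, and the entries of $\gamma_0$ for the excluded instruments are zero. The rows of $D$ are now $(z_i^T,x_i^T,y_i)$. In the benchmark, the errors are normal and independent of $z_i$.

\begin{corollary}\label{cor:iv}
Suppose that $(z_i,\eta_i,e_i)$ satisfies Assumption~\ref{as}, and let $\kappa_3,\kappa_4$ be its standardized cumulant tensors. Then $\Delta(\Pi)$ does not depend on $(\alpha_0,\alpha_1,\beta_0,\gamma_0,\Gamma)$. The statements about $\Delta$ and $\Delta^*$ in Theorems~\ref{thm:main} and~\ref{thm:general} hold uniformly in these parameters.
\end{corollary}

The reason is that $(z_i,x_i,y_i)$ is an invertible affine function of $(z_i,\eta_i,e_i)$. Given $\Pi$, this induces one and the same bijection on the sketch and on its benchmark, and a bijection preserves total variation.

Since $\Gamma$ may drift to zero, the corollary covers weak instruments. When $\Delta(\Pi)\to0$, the first-stage $F$ test, the Anderson--Rubin test, and any procedure that chooses an estimator after looking at a pretest all have the size and power they have under the benchmark, up to $o(1)$. In the other direction, the robust and homoskedastic variances of the 2SLS estimator differ by $G\cum(e_i,e_i,z_i,z_i^T)G^T$, where $G$ depends only on second moments. If they differ, then $\kappa_4\ne0$ and the barrier at $n^{3/4}$ applies.

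\section{Practical Inference}\label{sec:inference}

The distance $\Delta$ responds to any departure from normality. We now show that the same barrier applies to heteroskedasticity alone, by estimating the full-sample robust variance $V_1$ from the sketch.

To remove the mean, let $P^\circ$ be the projection onto the vectors in the row space of $\Pi$ whose coordinates sum to zero. Let $m^\circ$ be its rank, $N_4^\circ=\sum_{i,j}(P^\circ_{ij})^4$, and $\bar w_i^T$ the $i$-th row of $P^\circ D$. Define the matrix $\widetilde\Sigma$ and the symmetric tensor $\widetilde K$ by
\[
\widetilde\Sigma:=\frac1{m^\circ}\sum_{i=1}^n\bar w_i\bar w_i^T,\qquad
\widetilde K[\theta]:=\frac1{N_4^\circ}\sum_{i=1}^nh_4\big(\theta^T\bar w_i;\,P^\circ_{ii}\,\theta^T\widetilde\Sigma\theta\big).
\]
By \eqref{eq:V}, $V_0$ and $V_1$ are smooth functions of $\Sigma$ and of the fourth cumulant tensor $K$ of $w_i$. Let $\widetilde V_0$ and $\widetilde V_1$ be the same functions of $(\widetilde\Sigma,\widetilde K)$.

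\begin{theorem}\label{thm:white}
\begin{itemize}
\item[(i)] Let Assumption~\ref{as}(i), (ii) and (iv) hold. If $N_4\to\infty$, then $\widetilde V_j-V_j=O_p(N_4^{-1/2})$ for $j=0,1$.
\item[(ii)] There are constants $c_0,C_0>0$ and laws $F_t$ on $\R^2$, $0\le t\le1$, with the following properties. Each satisfies Assumption~\ref{as} and $\E(e_i|x_i)=0$, and has the standard normal law $F_0$ as its benchmark. Under $F_t$, $V_0=1$ and $V_1=1+c_0t$, and $\Delta(\Pi)\le C_0tN_4^{1/2}$ for all $n$ and $\Pi$.
\end{itemize}
\end{theorem}

Take $t=\min\{1,(2C_0N_4^{1/2})^{-1}\}$ in (ii). Then every estimator of $V_1$ errs by at least $c_0t/2$ with probability at least $1/4$ under $F_0$ or under $F_t$. The rate in (i) is therefore optimal for every sequence of sketches, and $V_1$ can be estimated consistently if and only if $N_4\to\infty$.

By \eqref{eq:N4}, this is so for all sketches with $m/n^{3/4}\to\infty$. Consider then the test that rejects when $\norm{\widetilde V_1-\widetilde V_0}>N_4^{-1/4}$. Under the conditions of (i), its rejection probability tends to zero for every homoskedastic law, normal or not, and to one whenever $V_1\ne V_0$. Part (i) allows discrete regressors.

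It matters that $\Pi$ is known. If $\Pi$ is withheld, the distance is at most $\E\,\Delta(\Pi)$, so our upper bounds remain valid. The lower bounds need not. For instance, the law of a Gaussian projection with a hidden matrix depends on the data only through $D^TD$.

\section{A Numerical Illustration}

The figures in this section are evaluations of the formulas above, not simulations. Let $x_i$ and $\varepsilon_i$ be independent standard normal variables, and let $e_i=\{(1+x_i^2)/2\}^{1/2}\varepsilon_i$. Then $V_1=2V_0$ and $\norm{\kappa_4}^2=8.25$. For $c=0.5$, $1$, $2$ and $3$, the limit in Theorem~\ref{thm:main}(i) is $0.06$, $0.23$, $0.76$ and $0.99$. Almost the whole transition takes place within a factor of six in $m$.

The Monte Carlo experiments of \citet{LN} use $n=10^6$ and $m=500$, so $m^3/n^2=1.25\times10^{-4}$ and the sketches are far below both thresholds. Their application has $n=247{,}199$, for which $n^{2/3}\approx3{,}900$ and $n^{3/4}\approx11{,}100$. The sizes used there are $m=15{,}283$ and $m=61{,}132$, for which $m^4/n^3$ is about $3.6$ and $925$. These sizes come from a rule that targets the power of a $t$ test by making $m$ a fraction of $n$. With a fixed fraction, such a rule eventually crosses the barrier.

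\newpage
\appendix

\section{Appendix: Proofs for a General Sketch}

Write $P=A^TA$, where $A$ is $m\times n$ with $AA^T=I_m$, and let $a_i$ be the $i$-th column of $A$. Then $a_i^Ta_j=P_{ij}$. The sketch is in one-to-one affine correspondence with
\[
S:=\sum_{i=1}^na_i\otimes u_i\in\HH:=\R^m\otimes\R^d .
\]
Under the benchmark, $S$ has the standard normal density $\varphi$ on $\HH$.

For $T\in\HH^{\otimes r}$ put $\partial_Tf=\langle T,\nabla^rf\rangle$. Symmetrizing $T$ leaves $\partial_T$ unchanged and does not increase $\norm T$. For $\kappa\in(\R^d)^{\otimes r}$ define
\begin{equation}\label{eq:T}
T(\kappa):=\sum_ia_i^{\otimes r}\otimes\kappa\in\HH^{\otimes r},\qquad\text{so that}\quad\norm{T(\kappa)}^2=N_r\norm\kappa^2 .
\end{equation}
Since $|P_{ij}|\le\ell\le1$, we have $N_r\le\ell N_4$ for $r\ge5$. Finally, let
\[
\KK:=-\tfrac16\partial_{T(\kappa_3)}+\tfrac1{24}\partial_{T(\kappa_4)} .
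\]
The components of $\bar u_i$ are $\langle S,a_i\otimes\iota_k\rangle$, and hence $L_n=(\KK\varphi/\varphi)(S)$.

\subsection{Smoothing}

We split off a smooth component and integrate by parts, as \citet{BC} do in fixed dimension. Let $B$ be a law on $\R^d$ whose coordinates are independent, with densities that are translates of a multiple of $\exp\{-1/(\delta^2-x^2)\}1\{|x|<\delta\}$. By Assumption~\ref{as}(iii), we can choose $B$ and $\epsilon\in(0,1/2]$ so that the law of $u_i$ equals $\epsilon B+(1-\epsilon)R$ for a probability measure $R$. Call a set $J\subset\{1,\dots,n\}$ \emph{good} if $\sum_{j\in J}a_ja_j^T\succeq(\epsilon/2)I_m$.

\begin{lemma}\label{lem:smooth}
Let $J$ be good. Let $\xi_j$, $j\in J$, be independent, each with law $B$ or $N(0,I_d)$, and let $Y\in\HH$ be independent of them. Then $Y+\sum_{j\in J}a_j\otimes\xi_j$ has a smooth density $f$, and for every $r\geq0$ and $T\in\HH^{\otimes r}$,
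\[
\norm{\partial_Tf}_1\le(C^r+C_r\ell^{1/2})\sqrt{r!}\,\norm T ,
\]
where $C\geq1$ does not depend on $r$.
\end{lemma}

\begin{proof}
Convolution with a probability measure does not increase $L^1$ norms, so we may take $Y=0$. We may also take $T$ symmetric. Write the sum as $\mathsf A\xi$, where $\xi$ has independent scalar coordinates $\xi_\alpha$, $\alpha\in J\times\{1,\dots,d\}$, with densities $b_\alpha$. The map $\mathsf A$ is onto and $\xi$ has a Schwartz density, so $f$ is a Schwartz function.

The right inverse $\mathsf B=\mathsf A^T(\mathsf A\mathsf A^T)^{-1}$ satisfies $\norm{\mathsf B}_2^2\le2/\epsilon$, and its rows $\mathsf B_\alpha$ have norm at most $2\ell^{1/2}/\epsilon$. Put $\widetilde T=\mathsf B^{\otimes r}T$. For $\phi\in C_c^\infty(\HH)$ we have $(\partial_T\phi)\circ\mathsf A=\partial_{\widetilde T}(\phi\circ\mathsf A)$. Integration by parts gives
\[
\E[\partial_T\phi(\mathsf A\xi)]=(-1)^r\E[\phi(\mathsf A\xi)Z],\qquad
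Z:=\sum_{\alpha_1,\dots,\alpha_r}\widetilde T_{\alpha_1\dots\alpha_r}\prod_\alpha\frac{b_\alpha^{(k_\alpha)}}{b_\alpha}(\xi_\alpha),
\]
where $k_\alpha$ is the number of times that $\alpha$ occurs among $\alpha_1,\dots,\alpha_r$. Hence $\norm{\partial_Tf}_1\le\E|Z|$.

For $k\ge1$, the variable $(b_\alpha^{(k)}/b_\alpha)(\xi_\alpha)$ has mean zero and finite variance. Two terms of $Z$ with different index sets $\{\alpha_1,\dots,\alpha_r\}$ are therefore orthogonal. The sum of the terms with $r$ distinct indices has second moment at most $r!\,\mathcal I^r\norm{\widetilde T}^2\le r!(2\mathcal I/\epsilon)^r\norm T^2$, where $\mathcal I$ is the larger of the two possible values of $\E(b_\alpha'/b_\alpha)^2$.

At most $r^r$ terms share an index set, so the sum of the remaining terms has second moment at most $C_r\sum_\alpha\norm{\widetilde T_{\alpha\alpha\,\cdot}}^2$. Writing $T\mathsf B_\alpha$ for the contraction of one index of $T$ with $\mathsf B_\alpha$, we have
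\[
\sum_\alpha\norm{\widetilde T_{\alpha\alpha\,\cdot}}^2
\le\norm{\mathsf B}_2^{2r-4}\max_\alpha\norm{\mathsf B_\alpha}^2\sum_\alpha\norm{T\mathsf B_\alpha}^2
\le C_r\,\ell\,\norm T^2 . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:good}
If $J$ contains each index independently with probability $\epsilon$, then $J$ is good with probability at least $1-C\ell N_4$.
\end{lemma}

\begin{proof}
We use the noncommutative Khintchine inequality of \citet{LP}: for symmetric matrices $M_i$ and independent random signs $\varepsilon_i$, $\E\tr(\sum_i\varepsilon_iM_i)^8\le C\tr(\sum_iM_i^2)^4$ with a universal constant.

Let $\delta_i=1\{i\in J\}$, let $(\delta_i')$ be an independent copy, and put $Y=\sum_i(\delta_i-\epsilon)a_ia_i^T$. By symmetrization,
\[
\E\tr Y^8\le\E\tr\Big(\sum_i\varepsilon_i(\delta_i-\delta_i')a_ia_i^T\Big)^8\le C\,\E\tr(A\Omega A^T)^4,
\]
where $\Omega$ is diagonal with entries $(\delta_i-\delta_i')^2P_{ii}\le P_{ii}$. For a unit eigenvector $v$ of $A\Omega A^T$ we have $\norm{A^Tv}=1$, so Jensen's inequality gives $(v^TA\Omega A^Tv)^4\le v^TA\Omega^4A^Tv$. Summing over an eigenbasis yields $\tr(A\Omega A^T)^4\le\sum_iP_{ii}^5\le\ell N_4$. If $J$ is not good, then $\tr Y^8\ge(\epsilon/2)^8$, and Markov's inequality completes the proof.
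\end{proof}

\subsection{Interpolation}

In this subsection we assume only that $\E\norm{u_i}^s<\infty$ for some $s\in[4,8]$. Let $q=\lfloor s\rfloor$ and
\[
\rho_i:=\norm{a_i}^{q+1}+\E\min\big\{(\norm{a_i}\norm{u_i})^q,(\norm{a_i}\norm{u_i})^{q+1}\big\},
\qquad
\omega:=(\ell N_4)^{1/2}+\ell N_4+\sum_i\rho_i .
\]
The function $x^{-s}\min\{x^q,x^{q+1}\}$ is bounded by one and tends to zero as $x\to0$. By dominated convergence,
\begin{equation}\label{eq:rho}
\sum_i\rho_i\le C\sum_iP_{ii}^{s/2},\qquad\text{and}\qquad\sum_i\rho_i=o\Big(\sum_iP_{ii}^{s/2}\Big)\ \text{ if }\ell\to0 .
\end{equation}

For $t\in[0,1]$, define a probability $\Pr_t$ as follows. Independently for each $i$, choose a type $\tau_i$ from $\{N(0,I_d),B,R\}$ with probabilities $1-t$, $t\epsilon$ and $t(1-\epsilon)$, and draw $u_i$ from $\tau_i$. Then $t=0$ gives the benchmark and $t=1$ gives the data. Let $J=\{i:\tau_i\ne R\}$. When $J$ is good, let $f_\tau$ be the density of $S$ given the types, and put
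\[
p_t:=\sum_{\tau:\ J\text{ good}}\Pr\nolimits_t(\tau)f_\tau .
\]
This is a polynomial in $t$, and $p_0=\varphi$. By Lemma~\ref{lem:good}, the law of $S$ under $F$ is the sum of $p_1$ and a positive measure of mass at most $C\ell N_4$.

We write $f=\OO(x)$ if $\norm{\partial_Tf}_1\le C_rx\norm T$ for all $r\ge0$ and all $T\in\HH^{\otimes r}$, with constants that do not depend on $n$, $\Pi$, $i$ or $t$. Lemma~\ref{lem:smooth} gives $f_\tau=\OO(1)$ and $p_t=\OO(1)$. If $f=\OO(x)$ and $T$ has fixed order, then $\partial_Tf=\OO(x\norm T)$.

\begin{lemma}\label{lem:flow}
We have $\frac{d}{dt}p_t=\KK p_t+g_t$, where $g_t=\OO(\omega_t)$ and $\int_0^1\omega_t\,dt\le C\omega$.
\end{lemma}

\begin{proof}
\emph{Step 1: isolating one observation.} Fix $i$. The types of the other observations determine one of three cases: (a) $J\setminus\{i\}$ is good; (b) $J\cup\{i\}$ is not good; (c) $J$ is good if and only if $i\in J$. Let $\pi_{i,t}$ be the probability of (c). Let $p_{i,t}$ be the density of $S-a_i\otimes u_i$ restricted to the event (a), so that $p_{i,t}=\OO(1)$ by Lemma~\ref{lem:smooth}. Let $\nu_{i,t}$ be the law of $a_i\otimes u_i$ under $\Pr_t$, which is affine in $t$. Then
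\begin{align}
p_t&=p_{i,t}*\nu_{i,t}+\OO(\pi_{i,t}),\label{eq:one}\\
\frac d{dt}p_t&=\sum_i\big\{p_{i,t}*(\nu_{i,1}-\nu_{i,0})+\OO(\pi_{i,t})\big\}.\label{eq:two}
\end{align}
To obtain \eqref{eq:two}, differentiate the $i$-th factor of $\Pr_t(\tau)=\prod_j\Pr_t(\tau_j)$. Case (a) gives the convolution, case (b) gives zero, and case (c) gives a combination of densities $f_\tau$ with total absolute weight $(1+\epsilon)\pi_{i,t}$.

The same differentiation gives the formula of \citet{russo}, namely $\frac d{dt}\Pr_t(J\text{ good})=-(1-\epsilon)\sum_i\pi_{i,t}$. The set $J$ is always good at $t=0$, so Lemma~\ref{lem:good} implies
\begin{equation}\label{eq:russo}
\int_0^1\sum_i\pi_{i,t}\,dt\le C\ell N_4 .
\end{equation}

\emph{Step 2: Taylor expansion.} If $f=\OO(1)$ and $v\in\HH$, Taylor's formula with the integral remainder of order $q$ or $q+1$ gives
\[
f(\cdot-v)=\sum_{r=0}^q\frac{(-1)^r}{r!}\partial_{v^{\otimes r}}f+\OO\big(\min\{\norm v^q,\norm v^{q+1}\}\big).
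\]
Let $\nabla_i=-(\partial_{a_i\otimes\iota_1},\dots,\partial_{a_i\otimes\iota_d})^T$, and let $M_t(z)=\sum_{r\le q}\E_t(z^Tu_i)^r/r!$ for $z\in\R^d$. Averaging over $v=a_i\otimes u_i$ gives
\begin{equation}\label{eq:taylor}
f*\nu_{i,t}=M_t(\nabla_i)f+\OO(\rho_i).
\end{equation}

Let $Q_t$ be the Taylor polynomial of degree $q$ of $(M_1-M_0)/M_t$ at zero. Since $M_t(z)=1+O(\norm z^2)$ and $(M_1-M_0)(z)=\kappa_3[z]/6+\kappa_4[z]/24+O(\norm z^5)$,
\[
Q_t(z)=\tfrac16\kappa_3[z]+\tfrac1{24}\kappa_4[z]+\sum_{r=5}^qQ_{t,r}[z],
\]
with tensors $Q_{t,r}$ that are bounded uniformly in $t$. The polynomial $M_1-M_0-Q_tM_t$ has bounded coefficients and only terms of degrees $q+1$ to $2q$. A monomial of degree $r$ in $\nabla_i$ maps $\OO(x)$ to $\OO(x\norm{a_i}^r)$, and $\norm{a_i}\le1$. Using \eqref{eq:taylor} and then \eqref{eq:one}, we obtain
\begin{align*}
p_{i,t}*(\nu_{i,1}-\nu_{i,0})
&=Q_t(\nabla_i)M_t(\nabla_i)p_{i,t}+\OO(\rho_i)\\
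&=Q_t(\nabla_i)(p_{i,t}*\nu_{i,t})+\OO(\rho_i)
=Q_t(\nabla_i)p_t+\OO(\rho_i+\pi_{i,t}).
\end{align*}

\emph{Step 3: summation.} All the operators now act on the same function $p_t$, and
\[
\sum_iQ_t(\nabla_i)=\KK+\sum_{r=5}^q(-1)^r\partial_{T(Q_{t,r})}.
\]
By \eqref{eq:T}, $\norm{T(Q_{t,r})}\le C(\ell N_4)^{1/2}$ for $r\geq5$. The lemma follows from \eqref{eq:two} and \eqref{eq:russo}, with $\omega_t=(\ell N_4)^{1/2}+\sum_i(\rho_i+\pi_{i,t})$.
\end{proof}

Integrating over $t$, and bounding $\KK p_t$ by means of \eqref{eq:T}, we get
\begin{equation}\label{eq:upper}
\Delta(\Pi)\le\norm{p_1-\varphi}_1+C\ell N_4\le C\big(\norm{\kappa_3}N_3^{1/2}+N_4^{1/2}+\omega\big).
\end{equation}

\subsection{Hermite Statistics}

The next lemma is a contraction argument of the kind introduced by \citet{NuP}.

\begin{lemma}\label{lem:wick}
Suppose that $\ell\to0$ and $\lambda_n\to\lambda<\infty$, and let $L^{(j)}=\KK^j\varphi/\varphi$. Under the benchmark, $L_n\to_dN(0,\lambda^2)$, and for every fixed $j\geq1$,
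\[
\E\{L^{(j)}-h_j(L_n;\lambda^2)\}^2\to0,\qquad\E(L^{(j)})^2\to j!\lambda^{2j}.
\]
\end{lemma}

\begin{proof}
For a polynomial $f$ on $\HH$, put $\WW(f)=f(-\nabla)\varphi/\varphi$. We use three standard facts \citep[Chapter 2]{NP}. First, if $f(z)=\sum_rT_r[z]$ with $T_r$ symmetric of order $r$, then
\begin{equation}\label{eq:iso}
\E\,\WW(f)=f(0),\qquad\E\,\WW(f)^2=\sum_rr!\norm{T_r}^2 .
\end{equation}
Second, $\WW(f)\WW(g)=\sum_{b\ge0}\WW(\langle\nabla^bf,\nabla^bg\rangle)/b!$. Third, on polynomials of bounded degree in normal variables, the $L^p$ norms for $2\le p<\infty$ are equivalent, with constants free of the dimension.

We have $L^{(j)}=\WW(f^j)$, where $f(z)=T(\kappa_3)[z]/6+T(\kappa_4)[z]/24$. Both tensors have bounded norm because $\lambda_n$ is bounded.

Let $A_b$ be the matrix with columns $a_i^{\otimes b}$. Then $A_b^TA_b$ has entries $P_{ij}^b$, and so $\norm{A_b}_2^2\le\ell^{b-1}$. This is clear for $b=1$, and for $b\ge2$ it follows from $\sum_j|P_{ij}|^b\le\ell^{b-2}P_{ii}$. Now regard $T(\kappa_r)$ as a matrix with $b$ row indices and $r-b$ column indices, where $1\le b<r$. It is the Kronecker product of $A_bA_{r-b}^T$ with the matrix formed in the same way from $\kappa_r$. Its spectral norm is therefore at most
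\begin{equation}\label{eq:flat}
\ell^{(r-2)/2}\norm{\kappa_r}\le C\ell^{1/2}.
\end{equation}

Apply the product formula to $\WW(f)\WW(f^j)$. The term $b=0$ is $L^{(j+1)}$. By the Leibniz rule, the rest is a bounded number of terms, in each of which one tensor $T$ from $f$ is contracted with some of $j$ tensors from $f^j$. The terms in which $T$ is completely contracted with a single tensor of the same order add up to $j\lambda_n^2L^{(j-1)}$.

In any other term, choose a tensor $T'$ that shares an index with $T$. The number of indices they share is less than the order of at least one of them, so their contraction has norm $O(\ell^{1/2})$ by \eqref{eq:flat}. By the Cauchy--Schwarz inequality, attaching each further tensor multiplies this bound by at most a constant. Hence \eqref{eq:iso} gives
\[
L^{(j+1)}=L_nL^{(j)}-j\lambda^2L^{(j-1)}+o(1)\quad\text{in }L^2 .
\]
This is the recursion satisfied by $h_j(\cdot;\lambda^2)$. Induction and the equivalence of norms show that $L^{(j)}-h_j(L_n;\lambda^2)\to0$ in $L^2$. Since $\E L^{(j)}=0$, we get $\E h_j(L_n;\lambda^2)\to0$ for all $j\ge1$. Thus all the moments of $L_n$ converge to those of $N(0,\lambda^2)$, and the other two claims follow.
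\end{proof}

\begin{lemma}\label{lem:var}
Let $v\in\R^n$ have i.i.d.\ coordinates with mean zero, variance one, a finite eighth moment, and third and fourth cumulants $c_3$ and $c_4$. For $r=3,4$, the statistic $Y_r=\sum_ih_r((Pv)_i;P_{ii})$ satisfies $\E Y_r=c_rN_r$ and $\Var(Y_r)\le CN_r$.
\end{lemma}

\begin{proof}
Let $T=\sum_i(P\iota_i)^{\otimes r}$, so that $\norm T^2=\sum_jT_{j\dots j}=N_r$. The generating function of the Hermite polynomials gives
\[
Y_r=\sum_{j_1,\dots,j_r}T_{j_1\dots j_r}\prod_jh_{k_j}(v_j;1),
\]
where $k_j$ is the number of times that $j$ occurs. For $k=1,2,3,4$, the means of $h_k(v_j;1)$ are $0,0,c_3,c_4$. Let $Y_r'$ be the same sum with every factor of positive degree centered. Its terms with different index sets are orthogonal, so $\E Y_r'=0$ and $\Var(Y_r')\le C\norm T^2$. Moreover,
\[
Y_3=Y_3'+c_3N_3,\qquad Y_4=Y_4'+c_4N_4+4c_3\sum_k\{(P\zeta)_k-T_{kkkk}\}v_k,
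\]
where $\zeta_i=\sum_jP_{ij}^3$. By the Cauchy--Schwarz inequality, $\zeta_i^2\le P_{ii}\sum_jP_{ij}^4$, so $\norm{P\zeta}^2\le N_4$. Also $\sum_kT_{kkkk}^2\le N_4$. The last sum in the display therefore has variance at most $4N_4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Here $s=8$, so that $\sum_iP_{ii}^{s/2}\le N_4$ in \eqref{eq:rho}.

\begin{proof}[Proof of (i)]
The upper bound is trivial if $N_4>1$. If $N_4\le1$, then $\omega\le CN_4^{1/2}$ and \eqref{eq:upper} applies.

For the lower bound, let $r\in\{3,4\}$ give the larger term of $\lambda_n^2$, and assume that this term is positive. Fix a unit vector $\theta$ with $\kappa_r[\theta]\ne0$ and put $v_j=\theta^Tu_j$. The statistic $Y_r$ of Lemma~\ref{lem:var} is a function of the sketch. Its mean is $\kappa_r[\theta]N_r$ under $F$ and zero under the benchmark, and its variance is at most $CN_r$ under both. Comparing it with the midpoint of the two means, Chebyshev's inequality gives $\Delta(\Pi)\ge1-C/N_r\ge1-C'/\lambda_n^2$.
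\end{proof}

\begin{proof}[Proof of (ii)]
By \eqref{eq:rho}, $\omega\to0$. Fix $k\geq1$. Differentiate $\sum_{j<k}(1-t)^j\KK^jp_t/j!$ using Lemma~\ref{lem:flow}. The sum telescopes, and integrating over $t$ gives
\[
p_1=\sum_{j<k}\frac{\KK^j\varphi}{j!}+\int_0^1\frac{(1-t)^{k-1}}{(k-1)!}\KK^kp_t\,dt+\sum_{j<k}\int_0^1\frac{(1-t)^j}{j!}\KK^jg_t\,dt .
\]
The tensors in $\KK$ have bounded norm, so the last sum has $L^1$ norm $O(\omega)$.

For the middle term, write $\KK^k=\sum_{r=3k}^{4k}(-1)^r\partial_{T_r}$ with symmetric $T_r$. By \eqref{eq:iso}, $\sum_rr!\norm{T_r}^2=\E(L^{(k)})^2$. Lemma~\ref{lem:smooth} and the Cauchy--Schwarz inequality give, uniformly in $t$,
\[
\norm{\KK^kp_t}_1\le(C^{4k}+o(1))\big\{(k+1)\,\E(L^{(k)})^2\big\}^{1/2}.
\]
It now follows from Lemma~\ref{lem:wick} that, under the benchmark,
\[
\limsup_{n\to\infty}\E\Big|\frac{p_1}{\varphi}(S)-\sum_{j<k}\frac{h_j(L_n;\lambda^2)}{j!}\Big|\le\frac{\sqrt{k+1}\,(C^4\lambda)^k}{\sqrt{k!}} .
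\]
The right side tends to zero as $k\to\infty$. The series $\sum_jh_j(x;\lambda^2)/j!$ converges to $\exp(x-\lambda^2/2)$ uniformly on bounded sets, and $L_n=O_p(1)$. Also, $\Lambda_n-p_1/\varphi$ is nonnegative and has mean at most $C\ell N_4\to0$. Hence $\Lambda_n=\exp(L_n-\lambda^2/2)+o_p(1)$, which gives the expansion. Finally, with $Z$ standard normal,
\[
\Delta(\Pi)=\E(1-\Lambda_n)_+\to\E\big(1-e^{\lambda Z-\lambda^2/2}\big)_+=2\Phi(\lambda/2)-1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Sufficiency follows from (i). Conversely, let $\Delta(\Pi)\to0$. Choose $i$ with $P_{ii}=\ell$ and a unit vector $\theta$ with $\kappa_4[\theta]\ne0$, and put $Y=h_4(\ell^{-1/2}\theta^T\bar u_i;1)$. Its mean is zero under the benchmark and $\kappa_4[\theta]\ell^{-2}\sum_jP_{ij}^4$ under $F$. By Rosenthal's inequality, its second moment is bounded under both laws. The Cauchy--Schwarz inequality then gives $|\kappa_4[\theta]|\ell^2\le C\Delta(\Pi)^{1/2}$, so $\ell\to0$. If $\lambda_n$ had a subsequential limit in $(0,\infty]$, part (i) or part (ii) would contradict $\Delta(\Pi)\to0$.
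\end{proof}

\section{Appendix: Proofs for the Optimal and Standard Sketches}

We first record two facts about GP, for which the law of $P$ is invariant under rotations. The diagonal entry $P_{ii}$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ law. Given $P_{ii}$, the rest of the $i$-th row is uniform on a sphere in $\R^{n-1}$ with squared radius $P_{ii}(1-P_{ii})$. Hence, for fixed $r$,
\begin{equation}\label{eq:haar}
\E P_{ii}^r=\prod_{k<r}\frac{m+2k}{n+2k}=\{1+O(m^{-1})\}\Big(\frac mn\Big)^r,\qquad
\E\sum_{i\ne j}P_{ij}^4\le3\,\E P_{11}^2\le\frac{9m^2}{n^2}.
\end{equation}

\begin{lemma}\label{lem:schemes}
Let $m\to\infty$ and $m\log n/n\to0$. Under CS, $\ell\to_p0$ and $N_r=(1+o_p(1))m^3/n^2$ for $r=3,4$. Under GP and SRHT, $N_r=(1+o_p(1))m^r/n^{r-1}+o_p(1)$ for $r=3,4$.
\end{lemma}

\begin{proof}
Under CS, let $n_k$ be the number of nonzero entries in row $k$. By Chernoff's bound, $n_k=(1+o_p(1))n/m$ uniformly in $k$. If $i$ and $j$ both fall in row $k$, then $P_{ij}$ is the product of their signs divided by $n_k$, and if they fall in different rows it is zero. Thus $\ell=\max_kn_k^{-1}$, $N_4=\sum_kn_k^{-2}$ and $N_3=\sum_kn_k^{-2}\zeta_k^2$, where $\zeta_k$ is $n_k^{-1/2}$ times the sum of the signs in row $k$. Given the positions, the $\zeta_k$ are independent with $\E\zeta_k^2=1$ and $\E\zeta_k^4\le3$. Chebyshev's inequality gives the claim.

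Under GP, \eqref{eq:haar} shows that $(nP_{ii}/m)^r\to1$ in $L^2$, so $\sum_iP_{ii}^r=(1+o_p(1))m^r/n^{r-1}$. The same holds under SRHT, where $P_{ii}=m'/n$ and $m'=(1+o_p(1))m$ is the number of distinct rows drawn.

Under SRHT, given $m'$ and for $i\ne j$, $nP_{ij}$ is up to sign a sum of $m'$ draws without replacement from a population with equally many $+1$ and $-1$. The mean of a convex function of such a sum is at most its mean under sampling with replacement \citep[Theorem 4]{hoeffding}, so $\E P_{ij}^4\le3m^2/n^4$. Thus $\E\sum_{i\ne j}P_{ij}^4\to0$ under both schemes. Under both, the law of $P$ is invariant under sign changes of the coordinates, and therefore $\E(\sum_{i\ne j}P_{ij}^3)^2=2\,\E\sum_{i\ne j}P_{ij}^6\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:schemes}, $\lambda_n^2\to_pc^3\sigma^2$. If $c=\infty$, use Theorem~\ref{thm:general}(i). If $c<\infty$, then $N_4$ converges in probability to a finite constant and $\ell\to_p0$, because $\ell^4\le N_4\to_p0$ under GP and SRHT. Apply Theorem~\ref{thm:general}(ii) along subsequences on which these limits hold almost surely.
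\end{proof}

The optimal sketch relies on the following result. We state it in terms of the generating set, using the fact that the eigenvalues of a Cayley graph of $\mathbb F_2^{3k}$ are the character sums $\chi(g)$.

\begin{lemma}[Theorem 2.1 of \citet{alon}]\label{lem:alon}
For every $k>1$ not divisible by $3$, there is a set $\mathcal S\subset\mathbb F_2^{3k}\setminus\{0\}$ of size $2^{k-1}(2^{k-1}-1)$ such that $s_1+s_2+s_3\ne0$ for all $s_1,s_2,s_3\in\mathcal S$, and such that $\chi(g):=\sum_{s\in\mathcal S}(-1)^{g^Ts}$ satisfies $|\chi(g)|\le C2^k$ for all $g\ne0$, with a universal constant $C$.
\end{lemma}

\begin{lemma}\label{lem:construction}
If $m/n^{3/4}\to c\in(0,\infty)$, there are matrices of rank at least $m$ with $\ell\to0$, $N_3=0$ and $N_4\to c^4$.
\end{lemma}

\begin{proof}
Let $n_1=2^{3k}$ and $m_1=|\mathcal S|$. Let $\Pi_1$ be the $m_1\times n_1$ matrix with entries $n_1^{-1/2}(-1)^{g^Ts}$, for $s\in\mathcal S$ and $g\in\mathbb F_2^{3k}$. Its rows are orthonormal, and its projection has entries $\chi(g+g')/n_1$. Hence
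\begin{align*}
N_3(\Pi_1)&=n_1^{-2}\sum_g\chi(g)^3=n_1^{-1}\#\{(s_1,s_2,s_3)\in\mathcal S^3:s_1+s_2+s_3=0\}=0,\\
N_4(\Pi_1)&=n_1^{-3}\sum_g\chi(g)^4=n_1^{-3}\{m_1^4+O(2^{7k})\}=\{1+O(2^{-k})\}\,m_1^4/n_1^3 .
\end{align*}
Let $k\to\infty$ so slowly that $n_1\le\log n$ for large $n$. Put $n_2=\lfloor n/n_1\rfloor$ and $m_2=\lceil m/m_1\rceil$. Then $m_2/n_2\to0$ and $m_2^2/n_2\to\infty$. By \eqref{eq:haar}, some realization $\Pi_2$ of an $m_2\times n_2$ Gaussian projection has full rank and $N_4(\Pi_2)\le(1+o(1))m_2^4/n_2^3$.

Let $\Pi$ be $\Pi_1\otimes\Pi_2$, padded with $n-n_1n_2$ zero columns. Its projection is the Kronecker product of the two projections, padded with zeros. So its rank is $m_1m_2\ge m$, $\ell\le m_1/n_1\to0$, $N_3=0$ and $N_4\le(1+o(1))m^4/n^3$. The matching lower bound on $N_4$ is \eqref{eq:N4}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If the row space of $\Pi'$ is contained in that of $\Pi$, then $\Pi'D$ is a function of $\Pi D$, and so $\Delta(\Pi')\le\Delta(\Pi)$. In particular $\Delta^*(m,n)$ is nondecreasing in $m$. The cases $c=0$ and $c=\infty$ therefore follow from the case $0<c<\infty$, which we now treat. Put $\lambda_*=c^2\norm{\kappa_4}/\sqrt{24}$.

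Lemma~\ref{lem:construction} and Theorem~\ref{thm:general}(ii) give $\limsup\Delta^*(m,n)\le2\Phi(\lambda_*/2)-1$.

For the lower bound, take any matrices of rank $m$ and a subsequence along which $\Delta(\Pi)$ converges. If $N_4$ is unbounded along it, the limit is one by Theorem~\ref{thm:general}(i). Otherwise, the set $I=\{i:P_{ii}>m^{-1/8}\}$ has at most $N_4m^{1/2}=o(m)$ elements. Let $P'$ be the projection onto the vectors in the row space of $\Pi$ that vanish on $I$. Its rank is at least $m-|I|$. Since $P'\preceq P$ and $P'_{ii}=0$ for $i\in I$, all its diagonal entries are at most $m^{-1/8}$.

Pass to a further subsequence along which $\lambda_n(P')\to\lambda\in[0,\infty]$. By \eqref{eq:N4}, $\lambda\ge\lambda_*$. If $\lambda=\infty$, then $\Delta(P')\to1$. If $\lambda<\infty$, then $N_4(P')$ is bounded because $\kappa_4\ne0$, and Theorem~\ref{thm:general}(ii) gives $\Delta(P')\to2\Phi(\lambda/2)-1$. In both cases, $\lim\Delta(\Pi)\ge\lim\Delta(P')\ge2\Phi(\lambda_*/2)-1$.
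\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
(i) By monotonicity we may assume that $m\ge n^{1/2}$. By \eqref{eq:haar}, there is an $m\times\lfloor n/2\rfloor$ matrix $\Pi_2$ of full rank with $N_4(\Pi_2)\le Cm^4/n^3$. Let $\Pi=(1,-1)\otimes\Pi_2$, with a zero column added if $n$ is odd. Then $N_3=0$ and $\ell^4\le N_4\le Cm^4/n^3\to0$. By H\"older's inequality,
\[
\sum_iP_{ii}^{s/2}\le n^{1-s/8}N_4^{s/8}\le Cn(m/n)^{s/2}=O(1).
\]
Thus $\omega\to0$ by \eqref{eq:rho}, and \eqref{eq:upper} gives $\Delta(\Pi)\to0$.

(ii) Choose $\nu>s$ with $1-2/\nu<\gamma$. Let $x_i$ be standard normal and $y_i=e_i=(1+x_i^2)^{1/2}\varepsilon_i$, where $\varepsilon_i$ is an independent $t$ variable with $\nu$ degrees of freedom. The assumptions hold, and $V_1=2V_0$. The standardized error $v_i$ satisfies $\Pr(|v_i|>z)\ge z^{-\nu}/C$ for $z\ge1$.

Take any $\Pi$ of rank $m\ge n^\gamma$. For $P_{ii}>0$ write
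\[
\zeta_i:=P_{ii}^{-1/2}(Pv)_i=P_{ii}^{1/2}v_i+\zeta_i',
\]
where $\zeta_i'$ is independent of $v_i$ and $\E(\zeta_i')^2\le1$. Under the benchmark each $\zeta_i$ is standard normal, so $\max_i|\zeta_i|\le\log n$ with probability tending to one.

Under $F$, let $U$ be the number of $i$ with $P_{ii}^{1/2}|v_i|>2\log n$. By Jensen's inequality,
\[
\E U\ge\frac{\sum_iP_{ii}^{\nu/2}}{C(2\log n)^{\nu}}\ge\frac{n(m/n)^{\nu/2}}{C(2\log n)^{\nu}}\to\infty .
\]
As $U$ is a sum of independent indicators, $U/\E U\to_p1$. The number of these indices that also have $|\zeta_i'|>\log n$ has mean at most $\E U/(\log n)^2$. Hence $\max_i|\zeta_i|>\log n$ with probability tending to one, and $\Delta(\Pi)\to1$.
\end{proof}

\section{Appendix: Proofs for the Robust Variance}

\begin{proof}[Proof of Theorem~\ref{thm:white}(i)]
The matrix $P-P^\circ$ is a projection of rank at most one. Minkowski's inequality gives $|(N_4^\circ)^{1/4}-N_4^{1/4}|\le1$, so $N_4^\circ/N_4\to1$. We may therefore replace $P$ by $P^\circ$ and drop the superscript.

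Fix $\theta$ with $\theta^T\Sigma\theta=1$, and let $v_j=\theta^T(w_j-\mu)$. Then $\theta^T\bar w_i=(Pv)_i$, because $P$ annihilates constant vectors. For symmetric $M$ we have $\Var(v^TMv)\le C\norm M^2$. Hence $\delta:=\theta^T\widetilde\Sigma\theta-1=v^TPv/m-1=O_p(m^{-1/2})$. With $Y_4$ as in Lemma~\ref{lem:var},
\[
N_4\widetilde K[\theta]=Y_4-6\delta\sum_iP_{ii}\{(Pv)_i^2-P_{ii}\}+3\delta^2\sum_iP_{ii}^2 .
\]
The first sum is a centered quadratic form with matrix $P\operatorname{diag}(P_{ii})P$, whose squared norm is at most $m$. The second sum is at most $m$. Both corrections are thus $O_p(1)$, and Lemma~\ref{lem:var} gives $\widetilde K[\theta]-K[\theta]=O_p(N_4^{-1/2})$.

A symmetric tensor is a linear function of its values at finitely many fixed vectors $\theta$, and $m\ge N_4$. So $(\widetilde\Sigma,\widetilde K)-(\Sigma,K)=O_p(N_4^{-1/2})$, and the delta method completes the proof.
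\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}(ii)]
Let $g\in C_c^\infty(\R^2)$ be nonnegative, nonzero and even in each coordinate, and scale it so that $|\partial_1^2\partial_2^2g|\le\varphi_2/2$. Then $f_t=\varphi_2+t\,\partial_1^2\partial_2^2g$ is a density. Its moments of order at most three are those of $\varphi_2$, and $\int z_1^2z_2^2f_t(z)\,dz=1+4t\int g$.

Let $F_t$ be the law of $(x_i,y_i)^T=(\xi_i+\xi_i')/\sqrt2$, where $\xi_i$ has density $f_t$ and $\xi_i'$ is an independent standard normal vector. This law satisfies Assumption~\ref{as} with $\mu=0$ and $\Sigma=I_2$. By symmetry $\E(y_i|x_i)=0$, so $e_i=y_i$. By \eqref{eq:V}, $V_0=1$ and $V_1=1+c_0t$ with $c_0=\int g$.

For a Borel set $\mathcal A\subset\HH$, let $\psi(z)=\Pr\{(z+Z)/\sqrt2\in\mathcal A\}$, where $Z$ has density $\varphi$. By \eqref{eq:iso}, $|\partial_T\psi|\le\norm{\partial_T\varphi}_1\le\sqrt{24}\,\norm T$ for every $T$ of order four. With $S_\xi=\sum_ia_i\otimes\xi_i$, the probability that $S\in\mathcal A$ under $F_t$ is $\E_t\psi(S_\xi)$. Differentiating the product density and integrating by parts in each $\xi_i$, we get
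\[
\frac d{dt}\E_t\psi(S_\xi)=\E_t\big[\partial_{T_\xi}\psi(S_\xi)\big],\qquad
T_\xi:=\sum_i\frac g{f_t}(\xi_i)\,(a_i\otimes\iota_1)^{\otimes2}\otimes(a_i\otimes\iota_2)^{\otimes2}.
\]
The bounded function $g/f_t$ plays the role of a higher-order Stein kernel, as in \citet{fathi}. Since
\[
\norm{T_\xi}^2=\sum_{i,j}\frac g{f_t}(\xi_i)\frac g{f_t}(\xi_j)P_{ij}^4\le\sup(2g/\varphi_2)^2\,N_4,
\]
integration from $0$ to $t$ gives $\Delta(\Pi)\le C_0tN_4^{1/2}$.
\end{proof}

\singlespacing
\end{document}
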